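# A short proof of the strong universal consistency of boxed kernel and nested partitioning regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Hansmann, Kohler and Walk (2019a) stated that the Nadaraya–Watson estimate with a boxed kernel is strongly universally consistent if $h_n\to0$, $nh_n^d\to\infty$ and the bandwidth varies by at most a bounded factor between $n$ and $2n$. A short, self-contained proof of this theorem is given. The same argument yields their theorem on nested partitions whose cells shrink, meet each ball in number $o(n)$, and split into boundedly many parts between $n$ and $2n$. The main step separates even from odd observations and then needs only one conditional variance bound, in which all covariances are nonpositive.

**Keywords** Regression estimation · Strong universal consistency · Kernel estimates · Partitioning estimates · Negative correlation

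## 1 Introduction

Consider independent and identically distributed random vectors $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$ for the regression function. Estimates $m_n$ of $m$, built from the first $n$ observations, are **strongly universally consistent** if

$$\int|m_n(x)-m(x)|^2\,\mu(dx)\to0\quad a.s.$$

for every such distribution of $(X,Y)$. They are **weakly universally consistent** if the expectation of this integral always tends to zero. We are concerned with local averaging estimates

$$m_n(x)=\sum_{i=1}^nW_{n,i}(x)\,Y_i,\tag{1}$$

whose weights are measurable functions of $x,X_1,\dots,X_n$.

The weak theory of these estimates goes back to Stone (1977). For kernel estimates it is due to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) obtained strong consistency of kernel estimates for bounded $Y$. For square integrable $Y$, Devroye et al. (1994) treated nearest neighbor estimates, Walk (2002) the naive kernel with piecewise constant bandwidths, and Walk (2005) smooth kernels with a modified denominator. The closest earlier work is Hansmann et al. (2019a), whose main theorem covers the classical kernel estimate with an arbitrary boxed kernel.

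The difficulty lies in passing from bounded to unbounded responses. For this one needs a constant $C$ such that

$$\limsup_{n\to\infty}\int\sum_{i=1}^n|W_{n,i}(x)|\,Z_i\,\mu(dx)\le C\,\mathbf EZ_1\quad a.s.\tag{2}$$

whenever the pairs $(X_i,Z_i)$ are independent and identically distributed with $Z_i\ge0$ and $\mathbf EZ_1<\infty$. Hansmann et al. (2019a) approach (2) by truncating the $Z_i$, majorizing the weights, and computing covariances from inverse moments of binomial and trinomial laws. Their full argument has nine lemmas and also uses an Efron–Stein type inequality for fourth moments. Moreover, their majorant can be too large for (2) to hold (see Remark 2).

The purpose of this paper is to prove their kernel and partitioning theorems, under the same assumptions, without these computations. A local average is at most the largest nearby response. It is also at most a constant times the sum of the nearby responses divided by the number of observations in a small cell. We combine the two bounds by the inequality $u\le e^u$, taking the responses from one half of the sample and the cell counts from the other. Given the first half, what remains is a linear combination of negatively correlated variables with second moments at most one (Lemma 1). Beyond elementary facts, the proof uses only the strong law of large numbers and McDiarmid's inequality.

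Several ingredients are borrowed. Dyadic blocks and the comparison of kernels with cubic partitions are taken from Hansmann et al. (2019a), who credit the blocking to Etemadi (1981). The series $\sum Z_i^2/i^2$ comes from Kolmogorov's proof of the strong law. Negative dependence of multinomial counts is classical (see Joag-Dev and Proschan 1983). Lemma 2 adapts the argument of Devroye and Krzyżak (1989), see also Chapter 23 of Györfi et al. (2002), and Lemma 3 is a variant of the reduction in Györfi (1991). The part that appears to be new is the proof of Lemma 1.

We write $I_A$ for the indicator of $A$, $S_r$ for the closed ball of radius $r$ about the origin, and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. Kernels are measurable, partitions consist of at most countably many Borel sets, and $0/0=0$. The cell of a partition $\mathcal P$ containing $x$ is $A_{\mathcal P}(x)$. The letter $q$ always runs through $1,2,4,8,\dots$

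Section 2 states the results and Sect. 3 contains the proofs.

## 2 Main results

Both kinds of estimates have weights of the form

$$W_{n,i}(x)=\frac{K_n(x,X_i)}{\sum_{j=1}^nK_n(x,X_j)},\qquad K_n:\mathbb R^d\times\mathbb R^d\to[0,\infty).\tag{3}$$

The first theorem lists the properties of $K_n$ that we use.

**Theorem 1** *For each $q$ let $\mathcal Q_q$ be a partition of $\mathbb R^d$, and to each $A\in\mathcal Q_q$ assign a Borel set $A^*\supseteq A$. Assume that there are constants $c,L>0$ such that:*

*(C1) $c\,I_A(t)\le K_n(x,t)\le I_{A^*}(t)$ for all $x\in A\in\mathcal Q_q$, $t\in\mathbb R^d$ and $2q\le n<4q$.*

*(C2) $\sum_{A\in\mathcal Q_q}I_{A^*}(t)\le L$ for all $q$ and $t$.*

*(C3) $\operatorname{diam}(A_{\mathcal Q_q}(x)^*)\to0$ as $q\to\infty$, for every $x$.*

*(C4) $|\{A\in\mathcal Q_q:A\cap S_r\ne\emptyset\}|/q\to0$ as $q\to\infty$, for every $r>0$.*

*Then the estimate (1) with weights (3) is strongly universally consistent.*

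The next two results are Theorems 2 and 3 of Hansmann et al. (2019a).

**Theorem 2** *Let $K$ satisfy $c_1I_{S_{r_1}}\le K\le c_2I_{S_{r_2}}$ for some $c_1,c_2,r_1,r_2>0$. Let $h_n>0$ satisfy $h_n\to0$, $nh_n^d\to\infty$ and*

$$\limsup_{n\to\infty}\frac{\max\{h_n,\dots,h_{2n}\}}{\min\{h_n,\dots,h_{2n}\}}<\infty.\tag{4}$$

*Then the kernel estimate*

$$m_n(x)=\frac{\sum_{i=1}^nK\big(\frac{x-X_i}{h_n}\big)Y_i}{\sum_{j=1}^nK\big(\frac{x-X_j}{h_n}\big)}$$

*is strongly universally consistent.*

**Remark 1** If $h_n$ decreases and $nh_n^d$ increases, then the ratio in (4) is at most $2^{1/d}$.

**Theorem 3** *Let $\mathcal P_n$ be partitions of $\mathbb R^d$ with $\operatorname{diam}(A_{\mathcal P_n}(x))\to0$ for every $x$ and $|\{A\in\mathcal P_n:A\cap S_r\neq\emptyset\}|/n\to0$ for every $r>0$. Assume that every cell of $\mathcal P_n$ is a finite union of cells of $\mathcal P_{n+1}$, and a union of at most $L$ cells of $\mathcal P_{2n}$, where $L$ does not depend on $n$. Then the partitioning estimate*

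$$m_n(x)=\frac{\sum_{i=1}^nI_{A_{\mathcal P_n}(x)}(X_i)\,Y_i}{\sum_{j=1}^nI_{A_{\mathcal P_n}(x)}(X_j)}$$

*is strongly universally consistent.*

Hansmann et al. (2019a) derive these theorems from a criterion of Stone type, their Theorem 1. We do not need that criterion, but for completeness we deduce it from Lemma 3 along the original lines. Its printed version lacks condition (A6) below, which cannot be dropped (Remark 3). This condition is due to the authors' correction (Hansmann et al. 2019b, quoted from memory).

**Theorem 4** *Fix $\mu$ and assume that the weights in (1) satisfy the following conditions, where (A2)–(A6) are to hold almost surely:*

*(A1) Inequality (2) holds for some constant $C$.*

*(A2) $\int\sum_i|W_{n,i}(x)|\,I_{\{\|X_i-x\|>\delta\}}\,\mu(dx)\to0$ for every $\delta>0$.*

*(A3) $\log(n)\sum_i\big(\int|W_{n,i}|\,d\mu\big)^2\to0$.*

*(A4) $\int|\sum_iW_{n,i}-1|\,d\mu\to0$.*

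*(A5) $\sum_i|W_{n,i}|\le D$ $\mu$-almost everywhere, for all $n$ and some constant $D$.*

*(A6) $\int\sum_iW_{n,i}^2\,d\mu\to0$.*

*Then $\|m_n-m\|_\mu\to0$ a.s. whenever $X$ has law $\mu$ and $\mathbf EY^2<\infty$.*

## 3 Proofs

We use the inequality of McDiarmid (1989) in the following form. Let $F$ be a measurable function of $n$ independent random elements that changes by at most $b_i$ when only its $i$th argument is changed. Then

$$\mathbf P\{F-\mathbf EF>\epsilon\}\le\exp\Big(-2\epsilon^2\Big/\sum_{i=1}^nb_i^2\Big)\qquad(\epsilon>0).\tag{5}$$

### 3.1 Proof of Theorem 1

Throughout, $n\ge 2$ and $q$ are linked by $2q\le n<4q$, and sums over $A$ extend over $\mathcal Q_q$. The main step is the following lemma.

**Lemma 1** *Under (C1) and (C2), the weights (3) satisfy (2) with $C=12L(1+1/c)$.*

*Proof* We show that the even indices $i$ contribute at most $6L(1+1/c)\,\mathbf EZ_1$ to the left-hand side of (2). The odd indices are handled by exchanging "even" and "odd". Put $E_q=\{2,4,\dots,4q\}$,

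$$f_n(x)=\sum_{i\le n,\ i\text{ even}}W_{n,i}(x)Z_i,$$

and, for $A\in\mathcal Q_q$,

$$U_A=\max_{i\in E_q}Z_iI_{A^*}(X_i),\qquad V_A=\sum_{i\in E_q}Z_iI_{A^*}(X_i),\qquad N_A=\sum_{j\le2q,\ j\text{ odd}}I_A(X_j).$$

By (C2), only finitely many $U_A$ are nonzero, and

$$\sum_AU_A\le\sum_AV_A\le L\sum_{i\in E_q}Z_i,\qquad\sum_AU_A^2\le L\sum_{i\in E_q}Z_i^2.\tag{6}$$

*Step 1: a pathwise bound.* Let $x\in A$. The weights sum to at most one and vanish unless $X_i\in A^*$. Their denominator is at least $cN_A$, and their numerators are at most $I_{A^*}(X_i)$. Hence

$$f_n(x)\le U_A\qquad\text{and}\qquad cN_Af_n(x)\le V_A.$$

Set $\eta_A=\exp(q\mu(A)/3-N_A)$. From $u\le e^u$ we get $q\mu(A)\le3N_A+3\eta_A$, and therefore

$$q\mu(A)f_n(x)\le3V_A/c+3\eta_AU_A\qquad(x\in A).$$

Since $\int_Af_n\,d\mu\le\mu(A)\sup_Af_n$, summation over $A$ and (6) give

$$\int f_n\,d\mu\le\frac{3L}{cq}\sum_{i\in E_q}Z_i+3T_q,\qquad\text{where }T_q=\frac1q\sum_A\eta_AU_A.\tag{7}$$

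The right-hand side depends on $n$ only through $q$.

*Step 2: mean and variance of $T_q$.* The count $N_A$ is binomial with parameters $q$ and $\mu(A)$. As $1-e^{-2}>2/3$,

$$\mathbf E\eta_A^2=e^{2q\mu(A)/3}\big(1-(1-e^{-2})\mu(A)\big)^q\le1,$$

and so also $\mathbf E\eta_A\le1$. For distinct cells $A,A'$ and $\theta=1-e^{-1}$,

$$\mathbf Ee^{-N_A-N_{A'}}=\big(1-\theta\mu(A)-\theta\mu(A')\big)^q\le\big(1-\theta\mu(A)\big)^q\big(1-\theta\mu(A')\big)^q=\mathbf Ee^{-N_A}\,\mathbf Ee^{-N_{A'}}.$$

Thus $\operatorname{Cov}(\eta_A,\eta_{A'})\le0$.

Let $\mathcal G$ be generated by all pairs $(X_i,Z_i)$ with even $i$. The $U_A$ are nonnegative and $\mathcal G$-measurable, and the family $(\eta_A)$ is independent of $\mathcal G$. With (6) we obtain

$$\mathbf E\{T_q\mid\mathcal G\}\le\frac Lq\sum_{i\in E_q}Z_i,\qquad\operatorname{Var}\{T_q\mid\mathcal G\}\le\frac1{q^2}\sum_AU_A^2\le\frac L{q^2}\sum_{i\le4q}Z_i^2.\tag{8}$$

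*Step 3: summation over $q$.* We have

$$\mathbf E\sum_{i=1}^\infty\min\{1,Z_i^2/i^2\}\le\mathbf E\int_0^\infty\min\{1,Z_1^2/t^2\}\,dt=2\,\mathbf EZ_1<\infty,$$

so $\sum_iZ_i^2/i^2<\infty$ a.s. Because $q$ runs through powers of two, $\sum_{q\ge i/4}q^{-2}\le22/i^2$. Hence (8) yields

$$\mathbf E\Big\{\sum_q\big(T_q-\mathbf E\{T_q\mid\mathcal G\}\big)^2\,\Big|\,\mathcal G\Big\}\le22L\sum_{i=1}^\infty\frac{Z_i^2}{i^2}<\infty\quad a.s.$$

The series on the left therefore converges a.s., and $T_q-\mathbf E\{T_q\mid\mathcal G\}\to0$ a.s. By the strong law of large numbers, $q^{-1}\sum_{i\in E_q}Z_i\to2\,\mathbf EZ_1$ a.s. Now (7) and (8) give $\limsup_n\int f_n\,d\mu\le(6L/c+6L)\,\mathbf EZ_1$ a.s. □

**Lemma 2** *Assume (C1)–(C4). If $Y$ is bounded and $m$ is bounded and continuous, then the estimate with weights (3) satisfies $\|m_n-m\|_\mu\to0$ a.s.*

*Proof* Let $B>0$ bound $|Y|$ and $|m|$. Then $|m_n-m|\le2B$, so it is enough to show $\int|m_n-m|\,d\mu\to0$ a.s. We may disregard the $\mu$-null set of points that lie in a cell of measure zero for some $q$. For the other $x$ write $A=A_{\mathcal Q_q}(x)$ and

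$$k_n(x,t)=\frac{K_n(x,t)}{\int K_n(x,s)\,\mu(ds)}.$$

By (C1) and (C2),

$$\int k_n(x,t)\,\mu(dt)=1,\qquad k_n(x,t)\le\frac{I_{A^*}(t)}{c\,\mu(A)},\qquad\int k_n(x,t)\,\mu(dx)\le\frac Lc.\tag{9}$$

Define

$$\rho_n(x)=\frac1n\sum_{i=1}^nk_n(x,X_i),\qquad R_n(x)=\frac1n\sum_{i=1}^nk_n(x,X_i)\,(Y_i-m(x)).$$

Then $R_n=\rho_n\cdot(m_n-m)$, also where $\rho_n=0$. Consequently

$$|m_n-m|\le G_n:=|R_n|+2B\,|1-\rho_n|.$$

By the last bound in (9), changing one observation changes $F_n=\int G_n\,d\mu$ by at most $8BL/(cn)$. So (5) and the Borel–Cantelli lemma give $\limsup_n(F_n-\mathbf EF_n)\le0$ a.s. It remains to show $\mathbf EF_n\to0$.

The first two relations in (9) imply $\mathbf E\rho_n(x)=1$, $\mathbf EG_n(x)\le6B$ and $\mathbf Ek_n(x,X)^2\le1/(c\mu(A))$. Also, $\mathbf ER_n(x)=\int k_n(x,t)(m(t)-m(x))\,\mu(dt)$. Bounding the centered parts of $R_n(x)$ and $\rho_n(x)$ by their standard deviations, we find

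$$\mathbf EG_n(x)\le\sup_{t\in A^*}|m(t)-m(x)|+\frac{4B}{\sqrt{c\,q\,\mu(A)}}.$$

The first term tends to zero for each $x$, by (C3) and continuity. The second tends to zero in $\mu$-measure. Indeed, for all $M,r>0$,

$$\mu\{x:q\,\mu(A_{\mathcal Q_q}(x))\le M\}\le\mu(\mathbb R^d\setminus S_r)+\frac Mq\,|\{A\in\mathcal Q_q:A\cap S_r\ne\emptyset\}|,$$

and by (C4) this vanishes when first $q\to\infty$ and then $r\to\infty$. Bounded convergence gives $\mathbf EF_n=\int\mathbf EG_n\,d\mu\to0$. □

**Lemma 3** *Fix $\mu$, and let the weights in (1) satisfy (2) and (A5). Suppose that $\|m_n-m\|_\mu\to0$ a.s. whenever $Y$ is bounded and $m$ is continuous with compact support. Then $\|m_n-m\|_\mu\to0$ a.s. whenever $\mathbf EY^2<\infty$.*

*Proof* Let $\epsilon>0$. Choose $B$ such that $\tilde Y=YI_{\{|Y|\le B\}}$ satisfies $\mathbf E(Y-\tilde Y)^2\le\epsilon^2$, and let $\tilde m$ be its regression function, with $|\tilde m|\le B$. Choose a continuous $g$ with compact support and $\|g-\tilde m\|_\mu\le\epsilon$. The response

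$$Y'=\tilde Y-\tilde m(X)+g(X)$$

is bounded and has regression function $g$. By the Jensen and Minkowski inequalities, $\|m-g\|_\mu^2\le\mathbf E(Y-Y')^2\le4\epsilon^2$.

Let $m_n'$ be the estimate computed from the corresponding responses $Y_i'$. By assumption, $\|m_n'-g\|_\mu\to0$ a.s. The Cauchy–Schwarz inequality and (A5) give

$$|m_n-m_n'|^2\le D\sum_{i=1}^n|W_{n,i}|\,(Y_i-Y_i')^2.$$

Applying (2) to $Z_i=(Y_i-Y_i')^2$ and using the triangle inequality, we obtain

$$\limsup_{n\to\infty}\|m_n-m\|_\mu\le2\epsilon\sqrt{CD}+2\epsilon\quad a.s.$$

Let $\epsilon\to0$ along a sequence. □

*Proof of Theorem 1* The weights (3) satisfy (A5) with $D=1$. Lemmas 1 and 2 supply the remaining hypotheses of Lemma 3, for every $\mu$. □

### 3.2 Proof of Theorem 2

Take $K_n(x,t)=K((x-t)/h_n)/c_2$ and $c=c_1/c_2$. Let $h^-$ and $h^+$ be the minimum and maximum of $h_{2q},\dots,h_{4q}$. By (4) there is a constant $\kappa$ with $h^+\le\kappa h^-$ for all $q$. Let $\mathcal Q_q$ be a grid of half-open cubes of diameter $r_1h^-$, and put

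$$A^*=\{t:\operatorname{dist}(t,A)\le r_2h^+\}.$$

Let $x\in A$. If $t\in A$, then $\|x-t\|\le r_1h_n$, and if $t\notin A^*$, then $\|x-t\|>r_2h_n$. This proves (C1).

If $t\in A^*$, then $A$ lies in the cube with center $t$ and side $2(r_1+\kappa r_2)h^-$. Comparing volumes gives (C2) with $L=\big(2\sqrt d\,(1+\kappa r_2/r_1)\big)^d$.

Condition (C3) follows from $\operatorname{diam}(A^*)\le(r_1+2r_2)h^+\to0$.

Finally, $S_r$ meets at most $\big(2r\sqrt d/(r_1h^-)+2\big)^d$ cubes, and $q(h^-)^d\ge\frac14\inf_{n\ge2q}nh_n^d\to\infty$. This gives (C4), and Theorem 1 applies. □

**Remark 2** The bound $f_n\le U_A$ in Lemma 1 retains the fact that the weights sum to at most one. Hansmann et al. (2019a) instead pass to the majorant

$$M_n=\int\sum_{i=1}^n\frac{I_{S_{r_2}}\big(\frac{x-X_i}{h_n}\big)\,Y_i}{1+\sum_{j\le n,\,j\ne i}I_{S_{r_1}}\big(\frac{x-X_j}{h_n}\big)}\,\mu(dx),$$

and their inequality (16) asserts that $\limsup_nM_n$ is at most a constant times $\mathbf EY$. This can fail.

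Take $d=1$, $r_1=1$, $r_2=2$, $h_n=n^{-1/2}$ and $Y=1$. For $k\ge2$ put $n_k=16^k$, give the point $x_k=2\cdot4^{-k}$ the mass $p_k=\log(k)/(2n_k)$, and place the remaining mass at $0$. Let $H_k$ be the event that none of $X_1,\dots,X_{n_k}$ equals $x_k$. Then $\mathbf P(H_k)\ge e^{-2n_kp_k}=1/k$, and for $k<l$

$$\mathbf P(H_k\cap H_l)=(1-p_k-p_l)^{n_k}(1-p_l)^{n_l-n_k}\le\mathbf P(H_k)\mathbf P(H_l).$$

Chebyshev's inequality for $\sum_{k\le l}I_{H_k}$ shows that a.s. infinitely many $H_k$ occur. No other atom lies within distance $h_{n_k}$ of $x_k$, while $0$ lies within distance $2h_{n_k}$. Hence, on $H_k$,

$$M_{n_k}\ge p_k\,|\{i\le n_k:X_i=0\}|,$$

and the right-hand side is a.s. asymptotic to $\mu(\{0\})\log(k)/2$. Thus $\limsup_nM_n=\infty$ a.s. The slip is in their estimate of $D^{(2)}_{k,l,r}$, where the measure of a large cell is canceled against that of a small one. The proof above does not use this estimate.

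### 3.3 Proof of Theorem 3

Take $K_n(x,t)=I_{A_{\mathcal P_n}(x)}(t)$, $c=1$ and $\mathcal Q_q=\mathcal P_{4q}$. Let $A^*$ be the cell of $\mathcal P_{2q}$ that contains $A$. Since the partitions are nested, $A\subseteq A_{\mathcal P_n}(x)\subseteq A^*$ for $x\in A$ and $2q\le n<4q$, which is (C1). Each $t$ lies in exactly one cell of $\mathcal P_{2q}$, and this cell contains at most $L$ cells of $\mathcal P_{4q}$, which gives (C2). Conditions (C3) and (C4) follow from the two limit assumptions, so Theorem 1 applies. □

### 3.4 Proof of Theorem 4

By Lemma 3 we may assume that $|Y|,|m|\le B$ and that $m$ is uniformly continuous, with modulus of continuity $\omega$. Then $|m_n-m|\le(D+1)B$, so it suffices to prove convergence in $L_1(\mu)$. Put $J_n=\int|\sum_iW_{n,i}\,(Y_i-m(X_i))|\,d\mu$. For $\delta>0$,

$$\int|m_n-m|\,d\mu\le J_n+D\,\omega(\delta)+2B\int\sum_i|W_{n,i}(x)|I_{\{\|X_i-x\|>\delta\}}\,\mu(dx)+B\int\Big|\sum_iW_{n,i}-1\Big|\,d\mu.$$

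In view of (A2) and (A4), only $J_n\to0$ a.s. remains to be shown.

Condition on the whole sequence $X_1,X_2,\dots$, under which the $Y_i$ are independent. The conditional mean of $J_n$ is at most $B(\int\sum_iW_{n,i}^2\,d\mu)^{1/2}$, which tends to zero by (A6). Changing $Y_i$ changes $J_n$ by at most $2B\int|W_{n,i}|\,d\mu$. By (5) and (A3), the conditional probability that $J_n$ exceeds its conditional mean by more than $\epsilon$ is eventually below $n^{-2}$. The Borel–Cantelli lemma, applied conditionally, completes the proof. □

**Remark 3** To see that (A6) cannot be dropped, let $\mu$ be uniform on $[0,1]$. Let $W_{n,i}$ be the indicator of $((k-1)/n,k/n]$, where $k$ is the rank of $X_i$ among $X_1,\dots,X_n$. Then $\int W_{n,i}\,d\mu=1/n$. Condition (A1) is the strong law of large numbers, (A2) follows from the Glivenko–Cantelli theorem, and (A3)–(A5) are immediate. But if $Y$ is a symmetric random sign independent of $X$, then $m=0$ and $\|m_n\|_\mu=1$ for all $n$.
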